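# Polynomial Time Learning of Regular Formal Graph Systems with Parallel Composition

Claude

*Autonomous unpublished manuscript*

**Abstract.** A regular formal graph system (FGS) is a logic program that generates a context-free graph language. We study regular FGSs whose predicates are closed under parallel composition and whose languages allow parallel branches to be deleted and repeated. We show that, for bounded rule size, they are exactly learnable from membership and equivalence queries in time polynomial in the sizes of the system and the counterexamples. No degree bound, determinism, unambiguity or finite context property is assumed. We apply the result to arbitrary context-free grammars, to graph classes closed under inverse homomorphisms, and to recursive Datalog programs.

## 1 Introduction

Distributional learning infers a grammar by observing which substructures fit into which contexts. It began with the work of Clark and Eyraud [10] and now covers several classes of context-free grammars [9,22]. Yoshinaka [23] gave general sufficient conditions: nonterminals should be describable by a few contexts or substructures, and examples should be decomposable in polynomial time. Some restriction is unavoidable, because learning even nondeterministic finite automata from queries is cryptographically hard [4]. Methods that handle arbitrary nondeterminism either pay for determinization [8,16,21], or need a teacher who names the nonterminals [2] or returns weights such as numbers of derivations [15].

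Formal graph systems (FGSs), due to Uchida et al. [20], are logic programs whose terms are graphs. Regular FGSs generate the same languages as hyperedge replacement grammars. To learn one from whole graphs, a learner must invent recursive predicates that never appear in the data. Recursion is a known obstacle for logic programs over relational data. Conjunctive queries have efficient query learners [19], but small recursive programs are already hard to PAC-learn [11].

Hara and Shoudai [14] learned c-deterministic regular FGSs from a minimally adequate teacher (MAT). Shoudai, Matsumoto and Suzuki [17] identified regular FGSs with the 1-finite context property (1-FCP) from positive data and membership queries. With Uchida, they extended this to more general clause systems [18]. These last two results bound the time of each update but not the number of updates, and they require bounded degree. The degree bound excludes unrestricted parallel composition. For example, the system for series-parallel graphs has to be truncated in [17].

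In this paper, we show that parallel composition can take the place of the distributional assumptions.

1. *Parallel FGSs* whose languages have the *selection property* are MAT learnable in time polynomial in the size of the system, however ambiguous it is (Theorem 1). Under cryptographic assumptions, neither condition can be dropped (Proposition 1).
2. Every context-free grammar becomes learnable in polynomial time when parallel composition is allowed at each nonterminal (Corollary 1). The teacher supplies neither parse trees nor names of nonterminals.
3. On graphs of bounded treewidth, a class closed under inverse homomorphisms is learnable in time polynomial in its number $N$ of *types* (Theorem 2). This number can be exponentially smaller than the Myhill–Nerode index. For classes closed under disjoint union, it is polynomial in the size of *any* regular FGS that generates the class up to twice the bag size (Proposition 2).
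4. Boolean Datalog queries with boundedly many variables per rule and $N$ types are learnable on all graphs in time polynomial in $N$ (Theorem 3). Here there is no treewidth bound, and membership queries are given in compressed form.

The idea is that parallel composition acts as a conjunction. By placing many substructures side by side in one context, the learner asks whether a single hidden predicate generates all of them. It enlarges such a set greedily, in the spirit of Angluin's learner for monotone formulas [3], and a maximal set isolates one predicate. The set then becomes part of a context for that predicate. This builds on the observation in [17] that graph contexts and substructures are objects of the same kind. We test rules as in distributional learning and close the set of predicates as in [1].

## 2 Preliminaries

We write $[r]=\{1,\dots,r\}$. We fix a finite alphabet of labels, each with a positive arity. A *graph* has finitely many vertices and edges. An edge has a label and a list of vertices whose length is the arity of the label. Repeated vertices and multiple edges are allowed, and a vertex label is an edge of arity 1. Two vertices are adjacent if an edge contains both.

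A *tree decomposition* is a tree of vertex sets, called bags, such that every edge lies in a bag and the bags containing any given vertex form a nonempty subtree.

**Definition 1 (Term graph).** A *term graph* $\rho$ of rank $r$ is a graph with a list of $r$ distinct vertices, called *ports*, and with variables $x_1,\dots,x_s$. Each variable is attached to a list of distinct vertices. Vertices other than ports are *inner*. The size $|\rho|$ is the total number of vertices, edges and variables. A term graph is a *fragment* if $s=0$ and a *context* if $s=1$.

Graphs are fragments of rank 0, and languages are closed under isomorphism. We obtain $\rho(f_1,\dots,f_s)$ by replacing each $x_i$ with a fresh copy of $f_i$, whose ports are identified with the vertices of $x_i$. Ranks are always assumed to match. For a context $c$ we write $c\odot f$ for $c(f)$. The *parallel composition* $f\parallel g$ is the disjoint union of $f$ and $g$ with corresponding ports identified.

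**Definition 2 (Regular formal graph system [20]).** A *regular FGS* $S$ has ranked predicates, an initial predicate $p_0$, and finitely many rules $p(\rho)\leftarrow p_1(x_1),\dots,p_s(x_s)$. We abbreviate such a rule to $p\to\rho(p_1,\dots,p_s)$. The languages $GL(S,p)$ are the least sets such that, for every rule, $f_i\in GL(S,p_i)$ for all $i$ implies $\rho(f_1,\dots,f_s)\in GL(S,p)$. We put $GL(S)=GL(S,p_0)$.

Ports play the role of the pointers in [17]. A derivation is a tree of rule occurrences. The *yield* of a node is the fragment derived there, and its *bag* is the vertex set of its rule. These bags form a tree decomposition.

**Definition 3 (Bridge and bundle).** A term graph is *prime* if one of the following holds.

1. It has no inner vertex, no variable and exactly one edge, which contains all ports.
2. Counting variables as edges, its inner vertices form a nonempty connected set, every edge contains an inner vertex, and every port lies on an edge.

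A *bridge* is a prime fragment. A *bundle over* a set of bridges is a parallel composition of one or more of them, with repetitions allowed.

Let $V$ be a set of vertices of a fragment $g$. The *pieces of $g$ at $V$* are the single edges that lie within $V$, and the connected components of $g-V$ together with their incident edges. A piece is *attached* to the vertices of $V$ on its edges. With these vertices as ports, it is a bridge.

Let $k$ be a constant. A *shape* is a term graph of size at most $k$ in which no two variables are attached to the same set of vertices.

**Definition 4 (Parallel FGS).** A regular FGS is a *parallel FGS of width $k$* if the following hold.

1. The predicate $p_0$ occurs in no body, and the term graphs of its rules are shapes.
2. Every other predicate $p$ has the *parallel rule* $p\to p\parallel p$, and the term graphs of its remaining rules are prime shapes.

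Substituting bundles into a prime term graph gives a bridge. Hence, for $p\neq p_0$, the language $GL(S,p)$ consists of the bundles over a set $B(p)$ of bridges. The members of $B(p)$ are the fragments whose derivations start with a prime rule.

A *decomposition* of $f$ is an expression $f=\rho(\beta_1,\dots,\beta_s)$ with a shape $\rho$ and bundles $\beta_i$. Let $Sub(g)$ consist of the pieces of $g$ at sets $J$ of at most $k$ vertices that are attached to all of $J$ and have no port of $g$ as an inner vertex. Each is taken with every ordering of $J$. We keep different occurrences as different elements, so no isomorphism tests are needed. Clearly $|Sub(g)|=O(|g|^{k+1})$, whatever the degree of $g$.

**Lemma 1.** *The decompositions of a fragment can be listed in polynomial time. If $f=g$ or $f\in Sub(g)$, the bridges of the bundles in any decomposition of $f$ belong to $Sub(g)$.*

*Proof.* Choose $\rho$ and the images of its vertices and edges, in $O(|f|^k)$ ways. Each remaining piece of $f$ at this vertex set must go to the variable with the same attachment set. There is at most one such variable, so the bundles are determined. For the second claim, every edge of $g$ at an inner vertex of such a bridge belongs to that bridge. □

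In particular, parallel FGSs can be parsed in polynomial time, bottom-up over $Sub(g)$.

**Lemma 2.** *Suppose that $c\odot\alpha$ has a tree decomposition with bags of size at most $k$, and that $\alpha$ is a bundle of more than $k$ bridges. Then some bag contains all ports of $\alpha$.*

*Proof.* Suppose that two ports $u,v$ share no bag. Then the intersection of two adjacent bags contains neither of them and separates them. Some bridge of $\alpha$ has no inner vertex in this separator, and it connects $u$ to $v$. This is a contradiction. So the subtrees of the ports intersect pairwise, and therefore have a common node. □

## 3 Learning Parallel FGS with Selection Property

A MAT [1] answers membership queries and equivalence queries. It answers an incorrect hypothesis with an arbitrary counterexample. We say that a learner runs in time polynomial in a parameter if its time so far is always polynomial in that parameter and the size of the largest counterexample so far. We also consider the model of [17], where the learner reads an enumeration of the target language and asks only membership queries.

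**Definition 5 (Selection property).** A language $L$ has the *$k$-selection property* if $c\odot\alpha\in L$ implies $c\odot\beta\in L$ whenever $\alpha$ is a bundle of more than $k$ bridges and $\beta$ is a bundle over the bridges of $\alpha$.

Thus, where many branches run in parallel, they may be deleted or repeated as long as one remains.

We fix a parallel FGS $S$ of width $k$ with $m$ predicates such that $L=GL(S)$ has the $k$-selection property. The learner knows $k$ and the rank of $L$, but not $m$. A *class* is a set obtained from some $B(p)$ by applying one permutation to the ports of all its members. There are at most $k!\,m$ nonempty classes.

We contract the parallel rules in derivations. A node then has one or more children at each variable, and the yield of each child is a bridge.

**Lemma 3.** *Let $g=c\odot\alpha\in L$, where $\alpha$ is a bundle of more than $k$ bridges with port set $J$. Every derivation of $g$ has a node $\nu$ with a variable $x$ on $J$ such that the following holds. Each bridge of $\alpha$ is the yield of a child of $\nu$ at $x$, unless it is an edge of the rule at $\nu$ or has an inner vertex in the bag of $\nu$. There are at most $k$ such exceptions.*

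*Proof.* By Lemma 2, there is a highest node $\nu$ whose bag $V$ contains $J$. Either $\nu$ is the root, or $J$ contains an inner vertex of the rule at $\nu$. That rule has at most $k$ vertices and edges in total, which bounds the number of exceptions.

A nonexceptional bridge $b$ is a piece of $g$ at $V$ attached exactly to $J$. There are three kinds of pieces at $V$: edges of the rule, yields of children, and pieces outside the yield of $\nu$. Pieces of the last kind do not exist at the root, and elsewhere they are attached only to ports of the rule. Hence $b$ is the yield of a child at a variable on $J$. Such a variable exists because some bridge is nonexceptional. It is unique because the term graph of the rule is a shape. □

Let $D$ be the set of positive and negative examples received so far, and let $T=\bigcup_{g\in D}Sub(g)$. For a nonempty set $\tau\subseteq T$ of bridges of equal rank, let $\langle\tau\rangle$ be the bundle with $k+1$ copies of each member.

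A context $c$ *accepts* $\tau$ if $c\odot\langle\tau\rangle\in L$. By selection, it then accepts every nonempty subset of $\tau$. We call $\tau$ *saturated in $c$* if $c$ accepts $\tau$ but accepts no $\tau\cup\{f\}$ with $f\in T\setminus\tau$. An accepted set can be saturated with $|T|$ membership queries.

**Lemma 4.** *If $\tau$ is saturated in $c$, there is a class $B$ such that $\tau=T\cap B$ and $c\odot(\langle\tau\rangle\parallel\beta)\in L$ for every bundle $\beta$ over $B$.*

*Proof.* Apply Lemma 3 to $\langle\tau\rangle$. Let $B$ be the class given by the predicate at $x$, with ports ordered as in $c$. Every member of $\tau$ has a nonexceptional copy, so $\tau\subseteq B$. We may add further children from $B$ at $x$, which proves the second assertion. Saturation then gives $T\cap B\subseteq\tau$. □

The learner keeps a set $F$ of predicates. Each $q\in F$ has a fixed context $c_q$ and a set $\tau_q$ that is saturated in $c_q$. The sets $\tau_q$ are pairwise different, so Lemma 4 gives

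$$|F|\le k!\,m. \tag{1}$$

Define the context $C_q=c_q\odot(\langle\tau_q\rangle\parallel x)$. By selection, $C_q\odot f\in L$ holds for a bridge $f\in T$ exactly when $c_q$ accepts $\tau_q\cup\{f\}$. Therefore

$$C_q\odot f\in L\iff f\in\tau_q\qquad(f\in T). \tag{2}$$

So $C_q$ serves the purpose of the context required by the 1-FCP, but the learner builds it and need not wait for it to occur in the data. For the initial predicate $q_0\notin F$, let $C_{q_0}$ be the identity context and let $\tau_{q_0}=D\cap L$.

The hypothesis $H(F)$ is the parallel FGS with the following rules.

- It has the parallel rule of every $q\in F$.
- A *candidate* is a rule $q\to\rho(q_1,\dots,q_s)$, where $q\in F\cup\{q_0\}$, each $q_i\in F$, and $\rho$ is a shape that is prime unless $q=q_0$. A candidate belongs to $H(F)$ if and only if

$$C_q\odot\rho(\langle\tau_{q_1}\rangle,\dots,\langle\tau_{q_s}\rangle)\in L. \tag{3}$$

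A pair $(q,f)$ with $q\in F\cup\{q_0\}$ and $f\in\tau_q$ is *explained* if $H(F)$ contains a candidate $q\to\rho(q_1,\dots,q_s)$ such that $f=\rho(\beta_1,\dots,\beta_s)$ for bundles $\beta_i$ over $\tau_{q_i}$. This is decidable in polynomial time by Lemma 1.

**Lemma 5.** *Given an unexplained pair $(q,f)$, we can find in polynomial time a context $c$ and a set $\sigma$ that is saturated in $c$ and differs from $\tau_{q'}$ for every $q'\in F$. Moreover, $|c|\le|C_q|+O(\sum_{b\in T}|b|)$.*

*Proof.* We first show that $f$ has a decomposition $\rho(\beta_1,\dots,\beta_s)$, with $\rho$ prime unless $q=q_0$, such that the sets $\sigma_i$ of bridges of $\beta_i$ satisfy

$$C_q\odot\rho(\langle\sigma_1\rangle,\dots,\langle\sigma_s\rangle)\in L. \tag{4}$$

If $q=q_0$, take the first rule of a derivation of $f$ in $S$. The parallel rules give (4). Otherwise, let $B$ be the class given by Lemma 4 for $\tau_q$. Then $f\in B$, and we take the first rule of its derivation, with the ports permuted accordingly. The parallel rules give $\rho(\langle\sigma_1\rangle,\dots,\langle\sigma_s\rangle)\in B$, and Lemma 4 gives (4).

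By Lemma 1, we can find a decomposition satisfying (4), and its sets $\sigma_i$ lie in $T$. We add members of $T$ to these sets, one at a time, as long as (4) can be preserved. At the end, each $\sigma_i$ is saturated in

$$c_i=C_q\odot\rho(\langle\sigma_1\rangle,\dots,\langle\sigma_{i-1}\rangle,x,\langle\sigma_{i+1}\rangle,\dots,\langle\sigma_s\rangle).$$

If every $\sigma_i$ were $\tau_{q_i}$ for some $q_i\in F$, then (4) would be (3), and $(q,f)$ would be explained. So some $(c_i,\sigma_i)$ is as required. The size bound is immediate. □

**Algorithm 1.** Learn_Parallel_FGS

```
Let D := ∅, F := ∅;
loop
    output H(F);
    Add the next example or counterexample to D, and update T;
    for each q ∈ F do enlarge τ_q until it is saturated in c_q;
    while there is an unexplained pair do
        Add to F a predicate with the context and set of Lemma 5;
    end while
end loop
```

When $T$ grows, a set $\tau_q$ gains no member of the old $T$, by saturation and selection. Hence the sets $\tau_q$ remain pairwise different, and (1) holds throughout.

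**Lemma 6.** *Every hypothesis output by Algorithm 1 agrees with $L$ on $D$.*

*Proof.* All pairs are explained when a hypothesis is output. In a decomposition with a prime shape, the bridges of the bundles have fewer inner vertices than the whole. By induction on this number, every $q\in F$ derives every member of $\tau_q$. Then $q_0$ derives every member of $D\cap L$.

Conversely, we show by the same induction that $f\in\tau_q$ whenever $q\in F$ derives $f\in T$. Let $f=\rho(\beta_1,\dots,\beta_s)$ be derived by the rule $q\to\rho(q_1,\dots,q_s)$. By Lemma 1 and induction, $\beta_i$ is a bundle over $\tau_{q_i}$. Applying selection to (3) once for each $i$ gives $C_q\odot f\in L$. Thus $f\in\tau_q$ by (2). The same step for a rule of $q_0$ shows that every derived member of $D$ lies in $L$. □

**Theorem 1.** *Let $k$ be a constant. Suppose that $L$ has the $k$-selection property and is generated by a parallel FGS of width $k$ with $m$ predicates.*

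1. *Algorithm 1 learns $L$ from a MAT in time polynomial in $m$, with $O(m^{k+1})$ equivalence queries.*
2. *Algorithm 1 identifies $L$ in the limit from positive data and membership queries. It changes its hypothesis $O(m^{k+1})$ times, and each update takes time polynomial in $m$ and the total size of the data.*

*Proof.* By (1), the body of the while loop runs at most $k!\,m$ times in total. The size bound in Lemma 5 is additive, so all contexts have size polynomial in $m$ and the total size of $D$. Hence every update takes polynomial time.

Only $O(m^{k+1})$ candidates ever exist. The sets $\tau_q$ only grow, so by selection a candidate that fails (3) fails it at all later times. Each rule therefore enters the hypothesis at most once and leaves it at most once. This bounds the number of changes. By Lemma 6, every counterexample causes a change, which proves the first statement.

For the second statement, let $H$ be the final hypothesis. Lemma 6 gives $L\subseteq GL(H)$. We claim that every bridge $f$ derived in $H$ from $q\in F$ eventually has a copy in $\tau_q$. Let $f=\rho(\beta_1,\dots,\beta_s)$ be derived by $q\to\rho(q_1,\dots,q_s)$. By induction, at all late times each $\beta_i$ is a bundle over $\tau_{q_i}$. At all these times (3) holds, so $C_q\odot f\in L$. In particular, $f$ lies in $Sub(g)$ for some $g\in L$, and a copy of $f$ eventually enters $T$. It enters $\tau_q$ by (2), which proves the claim. Applying the claim and selection to the rules of $q_0$ gives $GL(H)\subseteq L$. □

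*Remark 1.* For the first statement we may use fewer shapes and a smaller set $T$, provided that two conditions hold. The bridges in the decompositions of examples and of members of $T$ must have copies in $T$. Also, the shape obtained from $S$ in the proof of Lemma 5 must be available.

We next apply Theorem 1 to strings. Let $G$ be a context-free grammar in Chomsky normal form with start symbol $A_0$. We view a string as a directed path whose two ends are its ports. The *series composition* $f\cdot g$ identifies the second port of $f$ with the first port of $g$ and makes that vertex inner. The *parallel closure* $S_G$ has the rules

$$p_0\to A_0,\qquad A\to a,\qquad A\to A'\cdot A'',\qquad A\to A\parallel A,$$

for all rules $A\to a$ and $A\to A'A''$ and all nonterminals $A$ of $G$. It is a parallel FGS of width 5, and the paths in $GL(S_G)$ are exactly the strings of $L(G)$. The new rules are a graph form of coordination: phrases of one category may be conjoined into a phrase of that category.

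**Corollary 1.** *For every such $G$, the language $GL(S_G)$ is MAT learnable in time polynomial in $|G|$. A context-free grammar for $L(G)$ is learnable in time polynomial in $|G|$ from membership queries to $GL(S_G)$ and ordinary equivalence queries about $L(G)$.*

*Proof.* We check the selection property. Every generated graph is acyclic, and each vertex lies on a directed path from the first port to the second. Apply Lemma 3 to $c\odot\alpha$. The rule at $\nu$ has a variable, so it has no edges. If $\nu$ is the root, its bag is $J$, and there is no exception.

Otherwise the bag consists of vertices $u,z,v$ in series. By symmetry, let $J=\{u,z\}$. An exceptional bridge has $v$ as an inner vertex. A directed path from $v$ to the second port of $c\odot\alpha$ avoids $J$, so this port is also inner in that bridge. This is impossible, since the port is a vertex of $c$. Hence all bridges of $\alpha$ are yields of children at one variable, and they can be deleted and repeated there. Theorem 1 applies.

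For the second claim, use only the shapes of $S_G$, and let $T$ consist of subpaths with their ports in forward order. A class containing such a path is an unpermuted $B(A)$, so Remark 1 applies. Removing the parallel rules from $H(F)$ leaves a context-free grammar for the paths of $GL(H(F))$. A string counterexample to this grammar is a counterexample to $H(F)$. □

Angluin and Kharitonov [4] showed that context-free grammars over a binary alphabet are not polynomially predictable with membership queries, assuming that inverting RSA is intractable.

**Proposition 1.** *Under this assumption, for $k=10$ and two labels of arity 2, neither of the following is polynomial time MAT learnable with polynomial time evaluable hypotheses:*

1. *regular FGSs with term graphs of size at most $k$ whose languages have the $k$-selection property;*
2. *parallel FGSs of width $k$.*

*Proof.* For the first class, remove the parallel rules from $S_G$. The language consists of paths, so selection holds vacuously.

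For the second class, add to $S_G$ a predicate $U$ with the rules $U\to U\cdot U$, $U\to U\parallel U$, and $U\to a$ for each label $a$. For each $P$ of the form $a\parallel U$ or $(U\cdot U)\parallel U$, add initial rules with the right sides $P$, $U\cdot P$, $P\cdot U$ and $U\cdot P\cdot U$. The result is a parallel FGS of width 10. It generates the paths of $L(G)$ and all two-terminal series-parallel graphs that are not paths.

In both cases, a membership query can be answered in polynomial time with at most one membership query to $L(G)$. Replacing equivalence queries by random examples [3] would turn a learner into a predictor for context-free grammars. □

## 4 Learning Homomorphism-Closed Classes and Datalog Programs

A *homomorphism* $h\to g$ is a map of vertices that takes each edge to an edge with the same label. Between fragments, it must also preserve the list of ports. In this section, $L$ is a set of graphs that contains a nonempty graph and is *closed under inverse homomorphisms*: if $h\to g$ and $g\in L$, then $h\in L$. Examples are the 3-colorable graphs, the acyclic digraphs, and the graphs on which a given Datalog program does not derive its goal.

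Fix a constant $w$ that is at least the largest arity. Let $\mathcal T_w$ be the set of graphs that have a tree decomposition with bags of size at most $w$. For $r\le w$, let $\mathcal F_r$ be the set of fragments of rank $r$ that have such a decomposition with all ports in one bag.

**Definition 6 (Type).** A set $\theta\subseteq\mathcal F_r$ is *consistent* if every parallel composition of finitely many of its members lies in $L$ when the ports are forgotten. A *type* is a maximal consistent set. We write $N_w(L)$ for the number of types of rank at most $w$.

These are bounded treewidth versions of the maximal primitive positive types of [6]; see also [7]. By Zorn's lemma, every consistent set extends to a type. By maximality, a type is closed under $\parallel$ and contains every member of $\mathcal F_r$ that maps to one of its members.

Let $J\subseteq[r]$. For $h\in\mathcal F_r$, let $h|J$ be $h$ with only the ports in positions $J$ retained as ports. For $f\in\mathcal F_{|J|}$, let $f^J\in\mathcal F_r$ have the ports of $f$ in positions $J$ and new isolated ports elsewhere. For a type $\theta$ of rank $r$, put $\theta|J=\{f\mid f^J\in\theta\}$.

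**Lemma 7.** *The set $\theta|J$ is a type, and $h\in\theta$ implies $h|J\in\theta|J$. Conversely, if $h\in\mathcal F_r$ and $h|J$ lies in a type $\eta$, then $h$ lies in a type $\theta$ with $\theta|J=\eta$.*

*Proof.* The implication follows from $(h|J)^J\to h$. The set $\theta|J$ is clearly consistent. For the rest, note that $(h|J)\parallel f$ and $h\parallel f^J$ have the same underlying graph.

If $\theta|J\cup\{f\}$ is consistent, this graph lies in $L$ for every $h\in\theta$. Then $\theta\cup\{f^J\}$ is consistent, so $f\in\theta|J$. This proves maximality.

If $h|J\in\eta$, then $\{h\}\cup\{f^J\mid f\in\eta\}$ is consistent. Any type $\theta$ extending it satisfies $\theta|J\supseteq\eta$, and hence $\theta|J=\eta$. □

**Theorem 2.** *If $N=N_w(L)$ is finite, then $L\cap\mathcal T_w$ is MAT learnable in time polynomial in $N$.*

*Proof.* We verify the assumptions of Theorem 1 with $k=w+2^w$ and $m=N+1$. For each type $\eta$ we take a predicate $p_\eta$ with its parallel rule. We add the following rules.

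- The predicate $p_0$ derives the empty graph, and $p_0\to p_\eta$ for each $\eta$ of rank 0.
- We have $p_\eta\to e$ for each bridge $e\in\eta$ without inner vertices.
- Let $\theta$ have rank $r+1\le w$. Let $J_1,\dots,J_s$ be distinct subsets of $[r+1]$ that all contain $r+1$ and together cover $[r]$. We have $p_{\theta|[r]}\to\rho(p_{\theta|J_1},\dots,p_{\theta|J_s})$. Here $\rho$ has ports $1,\dots,r$, one inner vertex $r+1$, no edges, and a variable on each $J_i$.

This is a parallel FGS of width $k$. We claim that $B(p_\eta)$ is the set of bridges in $\eta$.

If $\beta_i\in\theta|J_i$ for all $i$, the parallel composition $h$ of the fragments $\beta_i^{J_i}$ lies in $\theta$. Thus $\rho(\beta_1,\dots,\beta_s)=h|[r]$ lies in $\theta|[r]$. By induction, $B(p_\eta)\subseteq\eta$.

Conversely, let $f\in\eta$ be a bridge of rank $r$. We use induction on its number of inner vertices; the case of none is covered by the second kind of rule. Root a tree decomposition witnessing $f\in\mathcal F_r$ at a bag that contains the ports. The bags containing inner vertices form a subtree, and every port occurs both in this subtree and at the root. So the highest bag of the subtree contains all ports and an inner vertex $v$.

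Making $v$ a port gives $h\in\mathcal F_{r+1}$. By Lemma 7, $h$ lies in a type $\theta$ with $\theta|[r]=\eta$. Since $f$ is a bridge, every piece of $h$ at its ports is attached to $v$, and the attachment sets cover $[r]$. A piece attached to $J$ lies in $\theta|J$ and has fewer inner vertices than $f$. Grouping the pieces by attachment set gives $f\in B(p_\eta)$, and the claim follows.

Every nonempty graph in $L\cap\mathcal T_w$ lies in a type of rank 0 and is the bundle of its components. Hence the system generates exactly $L\cap\mathcal T_w$.

For selection, let $c\odot\alpha\in L\cap\mathcal T_w$ and $\beta$ be as in Definition 5. Then $c\odot\beta\to c\odot\alpha$, so $c\odot\beta\in L$. By Lemma 2, the ports of $\alpha$ share a bag in a decomposition witnessing $c\odot\alpha\in\mathcal T_w$. Restrict copies of this decomposition to $c$ and to each bridge of $\beta$, and join them at that bag. This shows $c\odot\beta\in\mathcal T_w$. □

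We now compare $N_w(L)$ with other measures of size. Two fragments are *Nerode equivalent* if the same contexts complete them to members of $L$.

**Proposition 2.** *The following bounds hold.*

1. *$N_w(L)$ is at most the number of Nerode classes of fragments of rank at most $w$.*
2. *Suppose that $L$ consists of the graphs that map to a finite or infinite graph $K$, and that the automorphism group of $K$ has $o<\infty$ orbits on $w$-tuples. Then $N_w(L)\le(w+1)o$.*
3. *Suppose that $L$ is closed under disjoint union. If $S$ is any regular FGS with $L\cap\mathcal T_{2w}\subseteq GL(S)\subseteq L$, then $N_w(L)$ is bounded by a polynomial in the size of $S$.*

*Proof.* Take distinct types $\theta_1,\dots,\theta_t$ of rank $r$. The union of any two is inconsistent. Composing witnesses for all pairs gives $f_i\in\theta_i$ such that, with ports forgotten,

$$f_i\parallel f_j\in L\iff i=j. \tag{5}$$

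These fragments are pairwise inequivalent, which proves the first statement.

For the second statement, each $r$-tuple of $K$ determines a consistent set: the members of $\mathcal F_r$ that map to $K$ with their ports sent to that tuple. There are at most $o$ such sets. A type contained in none of them would have a finite subset whose composition does not map to $K$. So every type is one of these sets.

For the third statement, let $S$ have $m$ predicates and term graphs of size at most $s$. We may assume that no $f_i$ has duplicate edges. Let $C$ be a connected component of some $f_i$ that contains a nonempty set $J$ of ports. We assign to $C$ one of $O(ms^w)$ *signatures*, so that equal port sets and equal signatures imply $C\parallel C'\in L$.

If $C$ has one vertex, its signature is $C$ itself. Otherwise, let $E$ be the fragment on $J$ formed by the edges of $C$ that contain only ports. We build a bridge $b$ with ports $J$ as follows. Its inner part is a full copy of $C$, in which each $u\in J$ has a copy $u'$. To this we add every edge that arises from an edge of the copy by replacing some vertices $u'$ by $u$, provided that an inner vertex remains. Since $C$ is connected and has at least two vertices, $b$ is a bridge. Moreover, $b\to C$ and $C\to E\parallel b$.

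Let $g$ be the graph underlying the parallel composition of $E$ and $s+1$ copies of $b$. It maps to $C$, so it lies in $L$. Adding $J$ to all bags of decompositions of the copies of $C$ shows that $g\in\mathcal T_{2w}$. Fix a derivation of $g$ in $S$.

Call a copy of $b$ *inside* a node if all its inner vertices are inner vertices of the yield. Call it *outside* if none of them belongs to the yield. Take a lowest node with no copy outside; the root has none. Some copy has no inner vertex in the bag of this node, and by connectivity it is inside a child. That child also has a copy outside, by the choice of the node.

Write $g=c\odot f$, where $f$ is the yield of this child and $p$ is its predicate. Each vertex of $J$ lies on an edge of $c$ and on an edge of $f$, so it is a port of $f$. The signature of $C$ consists of $p$, the positions of the vertices of $J$ among the ports of $f$, the fragment $E$, and the set of edges of $E$ that lie in $f$. There are $O(ms^w)$ possibilities.

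Suppose that $C'$ has the same port set and signature, obtained from $c'\odot f'$. Then $c\odot f'\in GL(S)\subseteq L$. This graph contains $E$, a copy of $b$ and a copy of $b'$, all on the same vertices $J$. So $C\parallel C'$ maps to it and lies in $L$.

Finally, suppose that the components of $f_i$ and $f_j$ induce the same partition of the ports, with the same signatures. Then $f_i\parallel f_j$ is a disjoint union of members of $L$, so $i=j$ by (5). Hence $t=O((ms^w)^w)$. □

By the first statement, $N_w(L)$ is finite whenever $L$ is definable in monadic second-order logic, since such a class has finitely many Nerode classes of each rank [12]. This includes the classes defined by monadic Datalog programs.

The first bound can be exponentially loose. Let $w\ge2$, and let $K$ be a directed cycle of length $n$ with a unary label on all vertices but one. Every subset of $K$ is the set of possible images of the port of some path fragment of rank 1. So there are $2^n$ Nerode classes of rank 1, whereas $N_w(L)\le(w+1)n^w$.

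We finally remove the treewidth bound. Let $L$ be the set of graphs on which a Datalog program with at most $w$ variables per rule does not derive its nullary goal. We use the following standard fact, obtained by unfolding a proof tree [5,13]: if $g\notin L$, then $h\to g$ for some $h\in\mathcal T_w\setminus L$.

Inputs to programs are nonempty graphs, and variables range over all vertices. A *compressed membership query* specifies its graph by a nonrecursive regular FGS that generates only that graph. This is the analogue of representing trees with shared subtrees in [15].

**Theorem 3.** *If $N=N_w(L)$ is finite, a Datalog program equivalent to the target on all graphs is learnable from equivalence queries and compressed membership queries in time polynomial in $N$. It has at most $N$ invented predicates and at most $w+1$ variables per rule.*

*Proof.* We reduce the problem to learning a language of trees.

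Let $\mathcal A$ be the finite set of fragments of rank $w$ with no inner vertex and at most one edge. We use its members as unary labels and the numbers $i\in[w]$ as binary labels. A *description* is a bundle of rank 1, each of whose bridges is a label $a\in\mathcal A$ or has the form $i\cdot t$. Here $i\cdot t$ is an edge labeled $i$ from the port to the root of a description $t$. The *value* $[\![t]\!]\in\mathcal F_w$ is defined by

$$[\![a]\!]=a,\qquad[\![t\parallel t']\!]=[\![t]\!]\parallel[\![t']\!],\qquad[\![i\cdot t]\!]=([\![t]\!]|J_i)^{J_i},$$

where $J_i=[w]\setminus\{i\}$. Let $L^\sharp$ be the set of descriptions whose values lie in $L$.

Take a predicate $p_\theta$ with its parallel rule for each type $\theta$ of rank $w$. Add the rules

$$p_0\to p_\theta,\qquad p_\theta\to a\ \ (a\in\mathcal A\cap\theta),\qquad p_\theta\to i\cdot p_{\theta'}\ \ (\theta|J_i=\theta'|J_i).$$

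By Lemma 7 and induction, $p_\theta$ derives $t$ if and only if $[\![t]\!]\in\theta$. So this parallel FGS of width 4 generates $L^\sharp$. In a description, any bundle of several bridges consists of labels and branches at one vertex. Deleting or repeating them preserves derivability, so $L^\sharp$ has the selection property. We run Algorithm 1 on $L^\sharp$ with these shapes, as Remark 1 permits. There are at most $N$ classes, so $|F|\le N$.

Let $g$ have $n$ vertices, and let $\bar v$ be a $w$-tuple of them. Let $t_0(\bar v)$ be the bundle of all $a\in\mathcal A$ that map to $g$ with their ports sent to $\bar v$. Let $t_{d+1}(\bar v)$ be the parallel composition of $t_0(\bar v)$ and all bridges $i\cdot t_d(\bar v[i:=u])$, for $i\in[w]$ and vertices $u$. We claim that

$$g\in L\iff t_d(\bar v)\in L^\sharp\ \text{ for all }d\text{ and }\bar v. \tag{6}$$

The forward direction holds because every value $[\![t_d(\bar v)]\!]$ maps to $g$. For the converse, suppose that $g\notin L$, and take $\varphi:h\to g$ with $h\in\mathcal T_w\setminus L$. Root a tree decomposition of $h$ with bags of size at most $w$. Color the vertices by $[w]$, injectively on each bag.

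Consider a bag, and let $\bar v$ have $\varphi(u)$ in the position given by the color of $u$, for every $u$ in the bag. Then the part of $h$ at or below the bag maps to $[\![t_d(\bar v)]\!]$ for large $d$, with each such $u$ sent to the port of its color. This follows by induction on the height: edges within the bag occur in $t_0(\bar v)$, and we pass to a child bag by changing the coordinates of its new vertices one at a time. Thus $h$ maps to some value, which therefore lies outside $L$. This proves (6).

We translate a hypothesis $H$ into a program $P_H$, following the canonical programs of [5,13]. For each $q\in F$ it has a $w$-ary predicate $n_q$. Its rules are

$$n_q(\bar x)\leftarrow a(\bar x)\qquad\text{for each }a\in\mathcal A\text{ such that }q\to a\text{ is not in }H,$$

$$n_q(\bar x)\leftarrow\bigwedge_{q\to i\cdot q'\text{ in }H}n_{q'}(\bar x[i:=y])\qquad\text{for each }i\in[w],$$

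$$\mathit{goal}\leftarrow\bigwedge_{q_0\to q\text{ in }H}n_q(\bar x).$$

Here $a(\bar x)$ is the edge of $a$ written as an atom, or the empty body if $a$ has no edge.

Put $Z_d=\{(q,\bar v)\mid t_d(\bar v)\in GL(H,q)\}$. These sets decrease with $d$, and $Z_{d+1}$ is determined by $Z_d$. So they are constant from $d=Nn^w$ on. The same holds for the system generating $L^\sharp$.

The first two kinds of rules state exactly the reasons for which $q$ can fail to derive $t_d(\bar v)$. Hence $P_H$ derives $n_q(\bar v)$ if and only if $(q,\bar v)\notin Z_d$ for some $d$. It derives the goal if and only if some $t_d(\bar v)$ lies outside $GL(H)$.

We submit $P_H$ as the equivalence query. If $g$ is a counterexample, then by (6) the languages $GL(H)$ and $L^\sharp$ disagree on some $t_d(\bar v)$ with $d\le Nn^w$. We find it by trying $d=0,1,2,\dots$, and give it to Algorithm 1.

It remains to bound the time. We store descriptions with shared subtrees. For this counterexample it suffices to add to $T$ the labels and the bridges $i\cdot t_e(\bar u)$ with $e<d$. There are $O(Nn^{2w})$ of them, and their decompositions are read off directly. The contexts of Lemma 5 and all queries have polynomial size in this representation. A shared description translates directly into a nonrecursive regular FGS for its value. So each membership query to $L^\sharp$ is a compressed membership query to $L$. Theorem 1 bounds the number of rounds. □

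## 5 Conclusions

We have shown that parallel FGSs of bounded width with the selection property are learnable in time polynomial in the size of the system. The learner constructs its own contexts by parallel composition, and so it avoids both determinization and the enumeration of all subgraphs. This gave polynomial time learners for the parallel closures of all context-free grammars. It also gave learners for classes closed under inverse homomorphisms and for Datalog queries, in time polynomial in the number of types.

Our class is incomparable with the bounded degree class of [17], and it would be useful to learn systems that mix parallel predicates with predicates having the 1-FCP. The bound in Theorem 3 concerns the number of types, which can be much larger than the program, or infinite. We also leave open whether that theorem holds with uncompressed membership queries.
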